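# A Nearly Optimal Bicriteria Approximation Algorithm for the General Travelling Car Renter Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Travelling Car Renter Problem (CaRS), a traveller tours $n$ cities in rented cars, paying for each road and for sending each car back to its pickup city. Pedrosa, Quesquén and Schouery gave an $O(\log n)$-approximation for metric costs, one fixed return fee, and no limits on rentals or visits. They asked about general fees. We drop all three assumptions: costs and fees are arbitrary nonnegative numbers, and every car and every city may have a limit. This includes the usual form of CaRS, in which no car or city is repeated.

Our deterministic polynomial-time algorithm, given a feasible instance, visits every city, pays $O(\log^2 n)$ times the optimum, and exceeds each limit by a factor $O(\log^2 n)$. The exponent 2 cannot be lowered for the cost, the rentals or the visits, unless NP has quasi-polynomial Las Vegas algorithms. The algorithm builds on a search lemma of Belgi and Nutov and applies to walks with general packing and covering constraints. By an independent argument, we also show that a cut relaxation of the problem has a polylogarithmic bicriteria integrality gap.

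**Keywords and phrases.** Approximation Algorithm, Travelling Car Renter Problem, Packing and Covering, LP-rounding

## 1 Introduction

A tourist who changes rental cars along a trip faces decisions that interact over long distances. The price of leaving a car depends on where it was collected, and an offer used early may be unavailable later. The Travelling Car Renter Problem (CaRS) of Goldbarg et al. [7] models this situation.

Pedrosa, Quesquén and Schouery [12] began the study of its approximability. In their Uniform CaRS (UCaRS), travel costs are metric, all return fees are equal, and cars and cities may be repeated freely. They showed that its best possible factor is $\Theta(\log n)$ unless P = NP, and proposed studying fees that depend on the car and on both ends of the rental.

We consider the *General CaRS* (GCaRS). An instance has cities $V=\{1,\dots,n\}$, with $n\ge2$, and cars $C=\{1,\dots,r\}$. Car $i$ has nonnegative rational travel costs $d_i(u,v)$ and return fees $f_i(u,v)$. We assume neither symmetry nor the triangle inequality. Car $i$ has a limit $q_i$ and city $v$ has a limit $p_v$, each a positive integer or $\infty$.

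A *leg* is a car $i$ together with a walk on $V$ having at least one edge. A leg from $u$ to $v$ costs its $d_i$-length plus $f_i(u,v)$. A *route* is a sequence of consecutive legs that starts and ends at city 1. Each leg counts as a rental, and each arrival at a city counts as a visit.

A route is *complete* if it visits every city. It is *feasible* if, in addition, it rents each car $i$ at most $q_i$ times and visits each city $v$ at most $p_v$ times. Let OPT be the least cost of a feasible route. Setting all limits to one gives the usual CaRS. After trying every starting city, UCaRS is a case with infinite limits.

### 1.1 Our contribution and summary of techniques

Our main result is that one can nearly match $R$ repetitions of an optimal route as soon as $R$ is of order $\log^2 n$.

► **Theorem 1.** *There are a constant $c$ and a deterministic algorithm with the following property. Given a feasible instance of GCaRS, a rational $\varepsilon\in(0,1)$ and an integer $R\ge c\,\varepsilon^{-2}\log^2 n$, the algorithm finds, in time polynomial in the input size and $R$, a route that*

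1. *costs at most $(1+\varepsilon)R\cdot\mathrm{OPT}$,*
2. *rents each car $i$ at most $(1+\varepsilon)Rq_i$ times, and*
3. *visits each city $v$ at least $(1-\varepsilon)R$ and at most $(1+\varepsilon)Rp_v$ times.*

*In particular, one can find in polynomial time a complete route of cost $O(\log^2 n)\cdot\mathrm{OPT}$ that exceeds each limit by a factor $O(\log^2 n)$.*

These factors do not depend on the number of cars. Theorem 2 shows that none can be replaced by $O(\log^{2-\varepsilon}n)$, unless NP has quasi-polynomial Las Vegas algorithms. For the cost, this holds even with two cars, metric costs, metric fees and no limits. Thus general fees raise the exponent from 1 to 2, which answers the question in [12].

We write GCaRS as the search for a walk under packing and covering constraints. Each constraint receives a multiplicative weight, and we look for a walk whose own updates raise the packing weights little and lower the covering weights enough.

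The value of a step then depends on the whole past, so a dynamic program would need exponentially many states. A lemma of Belgi and Nutov [2] keeps polynomially many pasts, at the price of sometimes replacing one by another. For covering alone, the analysis may skip unattractive parts of an optimal walk. Under packing constraints every arc must be paid for. We therefore measure time by the movement of the weights. With updates of rate about $\varepsilon/\log n$, all replacements together move the weights so little that the entire optimal walk remains affordable.

Our second result concerns linear programming. A circulation satisfying mild polynomial bounds has a single decomposition into closed walks that behaves well for every load obeying the capacity cut inequalities (Theorem 9). Consequently, a cut relaxation of GCaRS has a bicriteria integrality gap polylogarithmic in $nr$. We prove this as an existence statement, without using [2].

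### 1.2 Related works

Most work on CaRS concerns heuristics and integer programming models [7, 8].

For walks with covering constraints only, Chekuri and Pál [4] obtained polylogarithmic factors in quasi-polynomial time, and Rohwedder [13] obtained a subpolynomial factor in polynomial time. Belgi and Nutov [2], adapting history exchanges that they credit to Hajiaghayi and Yun, gave an $O(\log^2 k)$-approximation for the asymmetric Group TSP with $k$ groups. Applied to the graph of Section 3.1, their result already gives $O(\log^2 n)$ when all limits are infinite. The main new point of Theorem 1 is that finite limits can be handled with no further loss.

Walks with packing constraints only give the Robust Path Problem. For $n$ nodes and $k$ cost functions, Li, Xu and Zhang [11] obtained $O(\log n\log k)$ in quasi-polynomial time. Carlson, Makarychev and Mosenzon [3] proved a nearly matching hardness result. The closest general framework is that of Bamas, Li and Rohwedder [1], which gives polylogarithmic factors in quasi-polynomial time and factors $n^\varepsilon$ in polynomial time. As a by-product, we reach the factor of [11] in polynomial time (Corollary 7).

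Our weights follow the standard method for mixed packing and covering; see Young [14]. Section 5 borrows lifted Markov chains from [5, 6] and random projections from the cut-matching game [10].

### 1.3 Paper organization

Section 2 contains the lower bounds. Section 3 gives the algorithm, assuming a lemma that is proved in Section 4. Section 5 treats the relaxation, and Section 6 lists remaining questions.

## 2 Inapproximability

Halperin and Krauthgamer [9] proved that, for fixed $\varepsilon>0$, Group Steiner Tree has no $O(\log^{2-\varepsilon}S)$-approximation on inputs of size $S$, unless NP has quasi-polynomial Las Vegas algorithms.

► **Theorem 2.** *Fix $\varepsilon>0$, and suppose NP has no quasi-polynomial Las Vegas algorithms. Consider GCaRS with all limits equal to one. For each condition below, no polynomial-time algorithm always returns a complete route satisfying it.*

- *(a) The cost is $O(\log^{2-\varepsilon}n)\cdot\mathrm{OPT}$.*
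- *(b) The cost is at most $2^n\,\mathrm{OPT}$, and each car is rented $O(\log^{2-\varepsilon}n)$ times.*
- *(c) The cost is at most $2^n\,\mathrm{OPT}$, and each city is visited $O(\log^{2-\varepsilon}n)$ times.*

*The claim for (a) also holds with infinite limits, two cars, metric travel costs and a common metric fee.*

**Proof.** Take a Group Steiner Tree instance with vertex set $X$ and root $o$. Pendant edges of length zero make the groups $S_1,\dots,S_k$ disjoint and free of $o$. We may assume that the optimum is positive, and guess a value $\lambda$ between it and its double. Delete edges longer than $\lambda$, round the other lengths up to positive multiples of $\lambda/|X|$, and subdivide.

Up to constant factors, the task is now to find a shortest closed walk through $o$ that meets all groups in an unweighted graph of polynomial size. Guess the length $B$ of such a walk.

Create cities $z_1,\dots,z_k$, and cities $(x,\tau)$ for all vertices $x$ and $0\le\tau\le B$. Routes start at $(o,0)$. For $1\le\tau\le B$, car $\tau$ drives for free

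- from any $(x,\tau-1)$ to any $(y,\tau)$,
- from $(x,\tau-1)$ to $z_j$ if $x\in S_j$, and
- from any $z_j$ to any $(y,\tau)$.

Its fee from $(x,\tau-1)$ to $(y,\tau)$ is zero if $xy$ is an edge. Car 0 drives for free among the cities $(x,\tau)$, and has fee 1 from $(o,B)$ to $(o,0)$. All other costs and fees are $2^{n+1}$.

Cars $1,\dots,B$ can follow the optimal walk while passing through each $z_j$ once. Car 0 then visits the remaining cities. Hence $\mathrm{OPT}\le1$.

Conversely, in a complete route of cost below $2^{n+1}$, the fees force the legs to form laps that use cars $1,\dots,B,0$ in this order. Each lap describes a closed walk of length $B$ through $o$. City $z_j$ can be reached only by a leg that starts at a copy of a vertex of $S_j$. So a route with $\ell$ laps yields a closed walk of length $\ell B$ meeting all groups. This route costs $\ell$, rents each car $\ell$ times, and visits $(o,0)$ at least $\ell$ times. Each of (a), (b) and (c) would give $\ell=O(\log^{2-\varepsilon}n)$, contradicting [9].

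For the last claim, let $d$ be the shortest-path metric, treat $\{o\}$ as a group, and use the group vertices as cities. Put $d_1=f_1=f_2=d$. Let $d_2$ be zero within groups and a prohibitively large value between groups. A closed walk meeting all groups gives a route of at most twice its length, using free round trips with car 2. In the other direction, replace each leg of car 2 by the edge between its ends, whose length is the fee of that leg. The resulting walk still meets all groups. ◀

## 3 A multiplicative weights algorithm

### 3.1 A packing and covering formulation

A *walk system* consists of a digraph with nodes $s,t$, integers $L,M\ge1$, *packing rows* $a_1,\dots,a_m$ and *covering rows* $b_1,\dots,b_h$, with $h\ge1$. Each row assigns a rational in $[0,1]$ to every arc. Its value on a walk is the sum over the arcs, counted with multiplicity. A *witness* is an $s$–$t$ walk $P^*$ with at most $L$ arcs such that

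$$a_j(P^*)\le1\ \ \forall j,\qquad b_k(P^*)\ge1\ \ \forall k,\qquad \sum_j a_j(P^*)\le M.$$

► **Theorem 3.** *There is a constant $c'$ with the following property. Given a walk system that has a witness, a rational $\varepsilon\in(0,1)$ and an integer $R\ge c'\varepsilon^{-2}\log(2L)\log(M+h)$, one can find $s$–$t$ walks $P_1,\dots,P_R$ with*

$$\sum_{i=1}^R a_j(P_i)\le(1+\varepsilon)R\ \ \forall j,\qquad \sum_{i=1}^R b_k(P_i)\ge(1-\varepsilon)R\ \ \forall k.$$

*The algorithm is deterministic and polynomial in the input size, $L$ and $R$.*

To express GCaRS in this form, we use the *rental graph*. It has a node $v$ for each city. It also has a node $(i,u,v)$ for being at $v$ in car $i$, picked up at $u$. Its arcs are as follows.

| Arc | Cost | Effect |
|---|---|---|
| $u\to(i,u,v)$, with $v\ne u$ | $d_i(u,v)$ | rents $i$, visits $v$ |
| $(i,u,v)\to(i,u,v')$, with $v'\ne v$ | $d_i(v,v')$ | visits $v'$ |
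| $(i,u,v)\to v$ | $f_i(u,v)$ | returns the car |

Routes correspond exactly to closed walks from node 1.

► **Lemma 4.** *A feasible instance has an optimal route with at most $(n+1)^3$ arcs in the rental graph.*

**Proof.** Take an optimal route with fewest arcs, and mark the first arc that visits each city. None of the at most $n+1$ unmarked stretches repeats a node, since deleting a closed subwalk there would preserve feasibility and optimality. A path has at most $n$ city nodes and at most $n+1$ runs of triples, each run having at most $n$ nodes. So the route has at most $n+(n+1)(n^2+2n)\le(n+1)^3$ arcs. ◀

### 3.2 Choosing the walks

Let $N$ be the power of two with $16L\le N<32L$. Let $\Lambda=O(\log N)$, with $\Lambda\ge1$, be the number supplied by Lemma 8 below. Put

$$\gamma=\varepsilon/4,\qquad \eta=\frac{\gamma}{32\Lambda}.$$

Subdivide every arc into $10L$ *pieces*, sharing its row values equally among them. Given nonnegative weights $\alpha_j,\beta_k$ and a walk $P$ made of pieces, define

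$$\alpha_j(P)=\alpha_j\prod_{e\in P}(1+\eta a_j(e)),\qquad \beta_k(P)=\beta_k\prod_{e\in P}(1-\eta b_k(e)).$$

The *price* and the *reward* of $P$ are

$$\pi(P)=\frac1\eta\sum_j(\alpha_j(P)-\alpha_j),\qquad \rho(P)=\frac1\eta\sum_k(\beta_k-\beta_k(P)).$$

Thus appending a piece $e$ raises the price by $\sum_j\alpha_j(P)a_j(e)$ and the reward by $\sum_k\beta_k(P)b_k(e)$.

► **Lemma 5.** *Suppose that $\sum_k\beta_k=1$ and that $\sum_j\alpha_ja_j(P^*)\le1$ for some witness $P^*$. Then an $s$–$t$ walk $P$ with $\pi(P)\le1+\gamma$ and $\rho(P)\ge1-\gamma$ can be found in deterministic time polynomial in the input size, $L$ and $1/\varepsilon$.*

We defer the proof to Section 4. Figure 1 applies the lemma $R$ times.

> 1. Set $A_j\leftarrow1$ for all $j$ and $B_k\leftarrow1$ for all $k$.
> 2. For $i=1,\dots,R$:
>    - Let $Z=M+\sum_j(A_j-1)$ and $Y=\sum_kB_k$.
>    - Obtain $P_i$ from Lemma 5 with $\alpha=A/Z$ and $\beta=B/Y$.
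>    - For each piece $e$ of $P_i$, multiply every $A_j$ by $1+\eta a_j(e)$ and every $B_k$ by $1-\eta b_k(e)$.
> 3. Return $P_1,\dots,P_R$.

■ **Figure 1** Choosing the walks.

**Proof of Theorem 3.** The lemma applies in every iteration, because

$$\sum_jA_ja_j(P^*)=\sum_ja_j(P^*)+\sum_j(A_j-1)a_j(P^*)\le Z.$$

The weights $A_j,B_k$ are products of polynomially many rationals, so their encoding lengths stay polynomial.

Iteration $i$ multiplies $Z$ by $1+\eta\pi(P_i)$ and $Y$ by $1-\eta\rho(P_i)$. For a suitable $c'$ we have $\ln(M+h)\le\gamma\eta R$. Hence, at the end,

$$A_j\le Z\le Me^{(1+\gamma)\eta R}\le e^{(1+2\gamma)\eta R},\qquad B_k\le Y\le he^{-(1-\gamma)\eta R}\le e^{-(1-2\gamma)\eta R}.$$

For $a\in[0,1]$, convexity gives $1\pm\eta a\ge(1\pm\eta)^a$. Therefore

$$A_j\ge(1+\eta)^{\sum_ia_j(P_i)},\qquad B_k\ge(1-\eta)^{\sum_ib_k(P_i)}.$$

Now use $\ln(1+\eta)\ge\eta/(1+\eta)$ and $-\ln(1-\eta)\le\eta/(1-\eta)$. We obtain

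$$\sum_ia_j(P_i)\le(1+\eta)(1+2\gamma)R,\qquad \sum_ib_k(P_i)\ge(1-\eta)(1-2\gamma)R.$$

Since $\eta\le\gamma=\varepsilon/4$, the theorem follows. ◀

### 3.3 Building the route

► **Lemma 6.** *Given a feasible instance and a number $T\ge\mathrm{OPT}$, one can find a route as in Theorem 1, with $T$ in place of OPT.*

**Proof.** Delete the arcs of the rental graph that cost more than $T$, and set $s=t=1$. Use the following packing rows:

- the arc cost divided by $T$, omitted if $T=0$;
- for each car $i$, the value $1/q_i$ on arcs that rent $i$;
- for each city $v$, the value $1/p_v$ on arcs that visit $v$.

For each city, add a covering row equal to 1 on the arcs that visit it. By Lemma 4, there is a witness for $L=(n+1)^3$. We may take $M=3L$, since the packing values of an arc sum to at most 3. Apply Theorem 3 and concatenate the walks. ◀

**Proof of Theorem 1.** If $\mathrm{OPT}>0$, then OPT lies between the cost of some arc and $(n+1)^3$ times that cost. So a polynomial list of values $T$, including zero, contains one with $\mathrm{OPT}\le T\le(1+\varepsilon/3)\mathrm{OPT}$. Apply Lemma 6 to each value with accuracy $\varepsilon/3$. Discard the runs that fail or violate item 2 or 3, and return the cheapest remaining route. Item 1 holds because $(1+\varepsilon/3)^2\le1+\varepsilon$. ◀

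► **Corollary 7.** *Consider a digraph with $n$ nodes and $k\ge2$ nonnegative cost functions. Minimizing the largest of the $k$ costs of an $s$–$t$ path has a deterministic polynomial-time $O(\log n\log k)$-approximation.*

**Proof.** An optimum of zero is detected by a reachability test. Otherwise, guess $T$ between the optimum and its double, delete arcs with some cost above $T$, and divide the costs by $T$. Add one covering row equal to 1 everywhere. Apply Theorem 3 with $L=n$, $M=k$ and $\varepsilon=1/2$, and shorten any one of the walks to a path. ◀

## 4 Finding one walk

### 4.1 History search

Consider a prefix-closed set of *legal* words that contains the empty word. It is given by a rule listing the legal next letters of each legal word. For words $w,w'$ of equal length, let $\Delta(w,w')$ be their length minus the length of their longest common prefix.

► **Lemma 8** (Belgi and Nutov [2, Lemma 6]). *Let $N\ge2$ be a power of two. In time polynomial in $N$, the alphabet size and the time needed to evaluate the rule, one can deterministically construct a layered graph with these properties.*

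1. *A state in layer $i$, where $0\le i\le N$, stores a legal word of length $i$. The initial state stores the empty word.*
2. *A state storing $w$ in a layer $i<N$ has exactly one transition for each legal next letter $z$. It leads to a state in layer $i+1$ whose word $w'$ ends in $z$.*
3. *Along every path from the initial state, the sum of $1+\Delta(wz,w')$ is at most $\Lambda N$. Here $\Lambda=O(\log N)$ is known and does not depend on the alphabet.*

### 4.2 Encoding walks as words

Put $\theta=1/(2L)$ and $\delta=\gamma/(2N)$. Since $\theta N\le16$, we have

$$\eta\theta\Lambda N\le\gamma/2.\tag{1}$$

A *segment* is a nonempty sequence of consecutive pieces of one original arc. A letter is a triple $(\sigma,\bar\pi,\bar\rho)$. Here $\sigma$ is a segment, and the *counters* $\bar\pi,\bar\rho$ are multiples of $\delta$ in $[0,N(\theta+\delta)]$. The alphabet has polynomial size.

The segments of a legal word will form a walk from $s$, and we apply $\alpha_j,\beta_k,\pi,\rho$ to a word through this walk. The counters of a word are those of its last letter, or zero if it is empty.

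Let $w$ be a legal word of length less than $N$, with counters $\bar\pi,\bar\rho$. Let $\sigma$ be a segment starting where $w$ ends. Define $\pi'$ as the increase in price caused by appending $\sigma$. Define $\rho'$ as the increase in reward if $\bar\rho<1$, and as zero otherwise. The legal next letters are

$$\bigl(\sigma,\ \bar\pi+\delta\lceil\pi'/\delta\rceil,\ \bar\rho+\delta\lfloor\rho'/\delta\rfloor\bigr)\qquad\text{for those }\sigma\text{ with }\pi'+\rho'\le\theta.$$

We need three properties of legal words.

- **(i)** The price is at most the first counter, and the reward is at least the second.
- **(ii)** Each letter raises $\sum_j\alpha_j(\cdot)$ by at most $\eta\theta$. In a word whose second counter is below 1, each letter also lowers $\sum_k\beta_k(\cdot)$ by at most $\eta\theta$.
- **(iii)** Appending one piece of $P^*$ raises price plus reward by at most $\theta/2$.

The first two are immediate. For the third, (ii) and (1) give $\sum_j(\alpha_j(w)-\alpha_j)\le1/2$. As $\sum_j\alpha_ja_j(P^*)\le1$, the piece adds at most $(3/2)/(10L)$ to the price. It adds at most $1/(10L)$ to the reward. The sum is at most $1/(4L)=\theta/2$.

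### 4.3 Proof of Lemma 5

Construct the graph of Lemma 8 and inspect all stored words. We show that one of them is a suitable walk, by describing a path from the initial state.

The path reads $P^*$ from left to right. Suppose the current state stores $w_{i-1}$. Let $\sigma_i$ be the longest next segment of $P^*$ that gives a legal letter $z_i$. It exists by (iii). Denote its increases by $\pi_i,\rho_i$, and follow the transition to a state storing $w_i$.

Since $w_i$ ends in $z_i$, it has the same end node and counters as $w_{i-1}z_i$, so the reading can continue. Stop when $P^*$ is exhausted or layer $N$ is reached, and let $\tau$ be the number of steps.

**The price.** Let $\alpha_j^{\max}$ be the largest value of $\alpha_j(\cdot)$ along the sequence

$$w_0,\ w_0z_1,\ w_1,\ w_1z_2,\ \dots,\ w_\tau.$$

To pass from $w_{i-1}z_i$ to $w_i$, we delete $\Delta(w_{i-1}z_i,w_i)$ letters and append as many. Deleting a letter raises no $\alpha_j$. Appending one lowers none, and raises their sum by at most $\eta\theta$. Lemma 8 and (1) therefore give

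$$\sum_j(\alpha_j^{\max}-\alpha_j)\le\eta\theta\sum_{i=1}^\tau\bigl(1+\Delta(w_{i-1}z_i,w_i)\bigr)\le\gamma/2.$$

The segments $\sigma_i$ form a prefix of $P^*$, and $a_j(P^*)\le1$. Hence

$$\sum_i\pi_i\le\sum_j\alpha_j^{\max}a_j(P^*)\le\sum_j\alpha_ja_j(P^*)+\gamma/2\le1+\gamma/2.\tag{2}$$

Rounding adds at most $N\delta=\gamma/2$ to the first counter. By (i), $\pi(w_\tau)\le1+\gamma$.

**The endpoint.** The second counter never exceeds $1+\theta$, so $\sum_i\rho_i\le1+\theta+N\delta\le2$. At most $L$ steps finish an original arc. In every other step, the maximality of $\sigma_i$ and (iii) give $\pi_i+\rho_i>\theta/2$. Together with (2), this yields

$$\tau\le L+\frac{3/2+2}{\theta/2}=15L<N.$$

So all of $P^*$ was read, and $w_\tau$ ends at $t$.

**The reward.** If the final second counter is at least 1, then (i) finishes the proof. Otherwise it is below 1 in every word of the sequence above. Let $\beta_k^{\min}$ be the least value of $\beta_k(\cdot)$ on that sequence. Deleting a letter lowers no $\beta_k$, so the argument for the price gives $\sum_k(\beta_k-\beta_k^{\min})\le\gamma/2$. Since all of $P^*$ was read,

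$$\sum_i\rho_i\ge\sum_k\beta_k^{\min}b_k(P^*)\ge\sum_k\beta_k^{\min}\ge1-\gamma/2.$$

Rounding loses at most $\gamma/2$. By (i), $\rho(w_\tau)\ge1-\gamma$. ◀

## 5 Rounding an LP-relaxation

### 5.1 The relaxation

This section has its own notation. Let $x$ be a positive circulation on a loopless digraph $(X,E)$, possibly with parallel arcs. Write $\delta^+(U)$ and $\delta^-(U)$ for the arcs leaving and entering $U$, and put $x(v)=x(\delta^+(v))$. Fix a root $o$ with $x(o)=1$, and let $X'=X\setminus\{o\}$.

Call $x$ *$\nu$-bounded* if $|X|,|E|,x(E)\le\nu$ and the arcs with $x_e\ge1/\nu$ weakly connect $X$. A load $\ell:X'\to[0,1]$ is *admissible* if it obeys the capacity inequalities

$$\sum_{v\in U}\ell(v)x(v)\le x(\delta^+(U))\qquad\forall\,U\subseteq X'.\tag{3}$$

An *excursion* $Q$ is a walk from $o$ up to its first return. Its load $\ell(Q)$ counts every visit.

► **Theorem 9.** *There is $\kappa=O(\log^{7/2}\nu)$ with the following property. For every $\nu$-bounded $x$ and integer $D\ge1$, there is a random excursion $Q$ that uses each arc $e$ exactly $x_e$ times in expectation and such that, for every admissible $\ell$:*

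- *(a) $\Pr[\ell(Q)>0]\ge\mathbb E[\ell(Q)]/(4\kappa)$;*
- *(b) for every $R$, the total load of $R$ independent copies of $Q$ exceeds $9R+\kappa D^2$ with probability at most $2^{2-D}$.*

The distribution of $Q$ does not depend on $\ell$.

To apply this to GCaRS, subdivide each arc of the rental graph by a node carrying its car and city loads from Lemma 6. Join a new root $o$ to node 1 by free arcs in both directions. Let $S_v$ be the set of new nodes on arcs that visit city $v$. The program (P) minimizes cost over nonnegative circulations $x$ such that

- $x(o)=1$ and $x(E)\le2(n+1)^3+2$,
- $x(\delta^+(U))\ge1$ whenever $S_v\subseteq U\subseteq X'$ for some city $v$, and
- (3) holds for every car load and every city load.

The route of Lemma 4 satisfies these constraints. Indeed, each of its loads totals at most 1, and it leaves every set $U$ that it enters. Thus $\mathrm{OPT(P)}\le\mathrm{OPT}$. The cut constraints can be separated by minimum cuts.

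► **Corollary 10.** *If (P) is feasible, there is a complete route of cost $O(\log^{9/2}(nr))\cdot\mathrm{OPT(P)}$ that exceeds each limit by a factor $O(\log^{11/2}(nr))$.*

**Proof.** Let $\zeta=|X|^{-c}$ for a large constant $c$. Scale an optimal solution by $1-\zeta|X'|$ and drop arcs of value zero. For every $u\in X'$, add free artificial arcs $o\to u$ and $u\to o$ of value $\zeta$. The result is $\nu$-bounded with $\nu=(nr)^{O(1)}$, and the loads remain admissible.

By the max-flow min-cut theorem, this circulation supports a flow of value $1/2$ from $S_v$ to $o$. Dividing the supply of each node $u$ by $x(u)$ gives an admissible load supported on $S_v$, with mean $1/2$. By (a), $Q$ meets $S_v$ with probability at least $1/(8\kappa)$.

Take $R=\lceil8\kappa\ln(10n)\rceil$ copies, with $D=\lceil\log_2(40(n+r))\rceil$. Each of the following events has probability at most $1/10$: a city is missed; a load exceeds $9R+\kappa D^2$; the cost exceeds $10R\cdot\mathrm{OPT(P)}$; an artificial arc is used. Concatenate the copies in an outcome where none occurs. ◀

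### 5.2 Biasing the circulation

We now prove Theorem 9. All functions on $X$ are understood to vanish at $o$.

A *demand* is a vector $d(v)=\ell(v)x(v)$ with $\ell$ admissible. Demands form a polytope and satisfy $d(X')\le1$. Integrating (3) over the level sets of a function $g\ge0$ gives

$$\langle d,g\rangle\le\sum_{e=uv}x_e\,|g(u)-g(v)|.\tag{4}$$

A *bias* is a vector $y\in\mathbb R^E$ with $|y_e|\le x_e/2$. For $v\in X'$, put $\partial y(v)=y(\delta^+(v))-y(\delta^-(v))$. A *plan* for $y$ is a nonnegative matrix $T$ on $X\times X$ with $T(o,o)=0$, whose row and column sums at each $v\in X'$ are the positive and negative parts of $\partial y(v)$, respectively.

For a scalar or vector function $\Phi$, let $\mathcal E_T(\Phi)=\sum_{u,v}T(u,v)\|\Phi(u)-\Phi(v)\|^2$. Define $\mathcal E_x$ in the same way.

► **Lemma 11.** *There is $\kappa_0=O(\log^{7/2}\nu)$, with $\kappa_0\ge1$, such that the following holds. Let $\Phi=(\varphi_1,\dots,\varphi_k)$ satisfy $\|\Phi(v)\|\le1$ for all $v$. Let $d_1,\dots,d_k$ be demands with $\Gamma=\sum_c\langle d_c,\varphi_c^2\rangle\ge\nu^{-3}$. Then there is a bias all of whose plans satisfy $\mathcal E_T(\Phi)\ge\Gamma/\kappa_0$.*

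**Proof.** *Choosing a scale.* Let $J=\lceil\log_2(2\nu^2)\rceil$ and $t_j=2^{-j}$. For $0\le j\le J$, let $H_j$ attain

$$F_j=\min\Bigl\{\sum_{e=uv}x_e\|H(u)-H(v)\|\ :\ \|H(v)-\Phi(v)\|\le t_j\ \ \forall v\Bigr\},$$

with $H_0=0$. The differences $G_j=H_j-H_{j-1}$ satisfy $\|G_j(v)\|\le3t_j$. By (4) and the Cauchy–Schwarz inequality,

$$\sum_c\langle d_c,G_{j,c}^2\rangle\le6t_j(F_j+F_{j-1})\le12t_jF_j.$$

Also $\varphi_c^2\le2(\varphi_c-H_{J,c})^2+2J\sum_jG_{j,c}^2$. Hence $\Gamma\le2\nu t_J^2+24J\sum_jt_jF_j$. The first term is at most $\Gamma/2$. So there is a $j$ for which $t=t_j$ and $F=F_j$ satisfy $tF\ge\Gamma/(48J^2)$.

*Projecting a vector flow.* By the minimax theorem, there are vectors $Y_e\in\mathbb R^k$ with $\|Y_e\|\le x_e$ and

$$\sum_{v\in X'}\bigl(\langle\partial Y(v),\Phi(v)\rangle-t\|\partial Y(v)\|\bigr)=F.$$

Choose $\xi\in\{\pm1\}^k$ uniformly. Put $\tilde y_e=\langle\xi,Y_e\rangle$, $\psi(v)=\langle\xi,\Phi(v)\rangle$ and $Z=\langle\partial\tilde y,\psi\rangle-t\|\partial\tilde y\|_1$. Then $\mathbb EZ\ge F$.

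Call $\xi$ *good* if $|\tilde y_e|\le Ax_e$ for all arcs and $|\psi(u)-\psi(v)|\le A\|\Phi(u)-\Phi(v)\|$ for all pairs. By Hoeffding's inequality, $\xi$ is bad with probability $p\le4\nu^2e^{-A^2/2}$.

Since $\mathbb E\langle\xi,z\rangle^4\le3\|z\|^4$, the $L^2$ norm of $\langle\partial\tilde y,\psi\rangle$ is at most $\sqrt3\sum_v\|\partial Y(v)\|\le4\nu$. So bad outcomes contribute at most $4\nu\sqrt p$ to $\mathbb EZ$. As $F\ge\nu^{-3}/(48J^2)$, this contribution is at most $F/2$ for a suitable $A=O(\sqrt{\log\nu})$.

Fix a good $\xi$ with $Z\ge F/2$. Then $y=\tilde y/(2A)$ is a bias. Any plan $T$ for $y$ has total mass at most $\|\partial y\|_1$, so

$$\frac F{4A}\le\langle\partial y,\psi\rangle-t\|\partial y\|_1\le\sum_{u,v}T(u,v)\bigl(A\|\Phi(u)-\Phi(v)\|-t\bigr)\le\frac{A^2}{4t}\mathcal E_T(\Phi).$$

Take $\kappa_0=48J^2A^3$. ◀

► **Lemma 12.** *Assign a plan $T_y$ to every bias $y$. There is a finitely supported distribution $\mu$ on biases, invariant under $y\mapsto-y$, such that every demand $d$ and function $\varphi$ satisfy*

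$$\langle d,\varphi^2\rangle\le2\kappa_0\,\mathbb E_{y\sim\mu}\mathcal E_{T_y}(\varphi)+\mathcal E_x(\varphi).$$

**Proof.** For each finitely supported distribution $\mu$, consider the tuple of quadratic forms

$$\kappa_0\,\mathbb E_\mu\mathcal E_{T_y}(\varphi)+\nu^{-3}\|\varphi\|^2-\langle d,\varphi^2\rangle,$$

indexed by the vertices $d$ of the demand polytope. These tuples form a convex set.

Suppose that no tuple consists of positive semidefinite forms. Separation then gives positive semidefinite matrices, of total trace 1, whose inner product with every tuple is nonpositive. Decomposing them into rank-one terms gives $\Phi$ and demands with $\sum_v\|\Phi(v)\|^2=1$ and $\Gamma\ge\nu^{-3}+\kappa_0\mathcal E_{T_y}(\Phi)$ for all $y$. This contradicts Lemma 11.

So some $\mu$ makes all the forms nonnegative. Symmetrizing it loses a factor of at most 2. Finally, following a path of arcs of value at least $1/\nu$ gives $\varphi(v)^2\le\nu^2\mathcal E_x(\varphi)$. Hence $\nu^{-3}\|\varphi\|^2\le\mathcal E_x(\varphi)$. ◀

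### 5.3 A moment bound

Let $z$ be a circulation with connected support, loops allowed, and with outflow $z(o)=1$. Its *Markov excursion* leaves each node along an arc chosen in proportion to $z$. By the standard occupation formula, it uses each arc $e$ exactly $z_e$ times in expectation.

► **Lemma 13.** *Let $q$ take values in $[0,1)$. Suppose that $\sum_vz(v)q(v)\varphi(v)^2\le\mathcal E_z(\varphi)/4$ for all $\varphi$ vanishing at $o$. Then the Markov excursion $Q$ satisfies $\mathbb Ee^{q(Q)}\le1+2\,\mathbb Eq(Q)$.*

**Proof.** Let $P$ be the transition matrix restricted to the non-root nodes, and weight inner products by $z(v)$. Flow conservation gives

$$\langle\varphi,(I-P)\varphi\rangle=\mathcal E_z(\varphi)/2\ge2\langle q\varphi,\varphi\rangle.\tag{5}$$

The matrix $(1-q)^{-1}P$ has spectral radius below 1. Otherwise a Perron vector $\varphi\ge0$ would satisfy $\langle\varphi,(I-P)\varphi\rangle\le\langle q\varphi,\varphi\rangle$. By (5), this forces $\mathcal E_z(\varphi)=0$ and hence $\varphi=0$.

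Let $1+u(v)$ be the expected product of $(1-q)^{-1}$ over the visits of the chain started at $v$, before it reaches $o$. This is finite, and $(I-P)u=q(1+u)$.

Taking the inner product with $u$ and using (5) gives $\langle qu,u\rangle\le\langle q,u\rangle$. Since $2u\le1+u^2$, it follows that $\langle q,u\rangle\le\langle q,1\rangle$. Taking the inner product with 1 instead gives

$$\sum_vz(o,v)u(v)=\langle q,1+u\rangle\le2\langle q,1\rangle=2\,\mathbb Eq(Q).$$

The left side is at least $\mathbb Ee^{q(Q)}-1$, because $e^q\le(1-q)^{-1}$. ◀

### 5.4 Proof of Theorem 9

**The lifted circulation.** Let $\mu_1,\dots,\mu_D$ be symmetric, finitely supported distributions on biases, to be chosen below. A *stack* of depth $k\le D$ is a sequence $\sigma=(y_1,\dots,y_k)$ with $y_i$ in the support of $\mu_i$. Give it the weight

$$w(\sigma)=w_0\,2^{-k}\prod_i\mu_i(y_i),$$

where $w_0\in[1/2,1]$ makes the weights sum to 1. Let $y_\sigma$ be its last entry, or 0 if the stack is empty.

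Define $\hat x$ on the nodes $(v,\sigma)$, identifying all nodes $(o,\sigma)$ with $o$. It has three kinds of arcs:

- a *move* $(u,\sigma)\to(v,\sigma)$ of value $w(\sigma)(x+y_\sigma)_e$, for each arc $e=uv$;
- a *push* $(v,\sigma)\to(v,\sigma y)$ of value $w(\sigma y)\,(\partial y(v))^+$, for $v\in X'$;
- a *pop* $(v,\sigma y)\to(v,\sigma)$ of value $w(\sigma y)\,(\partial y(v))^-$, for $v\in X'$.

At $(v,\sigma)$, the push and pop of $y_\sigma$ cancel the imbalance of the moves. The arcs to and from longer stacks balance by symmetry. So $\hat x$ is a circulation. Its support is connected, because $x+y\ge x/2$.

Moves and the pop leave $(v,\sigma)$ with total value at most $\frac32w(\sigma)x(v)$. Pushes add at most $\frac12w(\sigma)x(v)$. Thus

$$\hat x(v,\sigma)\le2w(\sigma)x(v).\tag{6}$$

By symmetry, the moves above an arc $e$ have total value $x_e$. Let $\hat Q$ be the Markov excursion of $\hat x$, and obtain $Q$ by keeping its moves and forgetting the stacks. Then $Q$ has the required arc expectations.

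**Choosing the distributions.** Fix a stack $\sigma y$ of depth $k+1$. Consider the maximal stretches of $\hat Q$ on non-root nodes whose stacks begin with $\sigma y$. Each stretch is entered from some $(u,\sigma)$ and left to some $(v,\sigma)$, where $u$ or $v$ may be $o$. For $(u,v)\ne(o,o)$, write the expected number of such stretches as $w(\sigma y)T_y(u,v)$.

The expected numbers of pushes and pops show that $T_y$ is a plan for $y$. By the Markov property, it depends only on $y$ and on $\mu_{k+2},\dots,\mu_D$. Once these distributions are fixed, it is therefore defined for every bias $y$. So we can choose $\mu_D,\mu_{D-1},\dots,\mu_1$, in this order, by Lemma 12.

**One depth at a time.** Fix an admissible $\ell$, with demand $d$. Let $N_k$ be the sum of $\ell(v)$ over the visits of $\hat Q$ to nodes $(v,\sigma)$ of depth $k$. Then

$$\ell(Q)\le\sum_{k=0}^DN_k,\qquad \mathbb EN_k\le2^{1-k},\qquad \mathbb EN_0\ge\tfrac12\,\mathbb E\ell(Q).$$

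For $k<D$, observe $\hat Q$ only at $o$ and at depth $k$. This gives the Markov excursion of a circulation $z$, whose values are the expected numbers of observed transitions. It has the same node outflows as $\hat x$. Its transitions include the moves at depth $k$ and the stretches described above.

For a function $\varphi$ on these nodes, write $\varphi_\sigma=\varphi(\cdot,\sigma)$. Lemma 12 and (6) give

$$\mathcal E_z(\varphi)\ge\sum_\sigma\frac{w(\sigma)}2\Bigl(\mathcal E_x(\varphi_\sigma)+\mathbb E_{\mu_{k+1}}\mathcal E_{T_y}(\varphi_\sigma)\Bigr)\ge\sum_\sigma\frac{w(\sigma)}{4\kappa_0}\langle d,\varphi_\sigma^2\rangle\ge\frac1{8\kappa_0}\sum_{v,\sigma}z(v,\sigma)\ell(v)\varphi(v,\sigma)^2.$$

Put $\kappa=32\kappa_0$. Lemma 13, applied with $q=\ell/\kappa$, yields

$$\mathbb Ee^{N_k/\kappa}\le1+2\,\mathbb EN_k/\kappa\qquad(k<D).\tag{7}$$

Since $e^t\ge1+t+t^2/2$ for $t\ge0$, inequality (7) gives $\mathbb EN_0^2\le2\kappa\,\mathbb EN_0$. Hence $\Pr[N_0>0]\ge\mathbb EN_0/(2\kappa)$ by the Cauchy–Schwarz inequality. As $N_0>0$ implies $\ell(Q)>0$, this proves (a).

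For (b), let $W_k$ be the sum of $R$ independent copies of $N_k$. For $k<D$, inequality (7) and Markov's inequality give $\Pr[W_k>2^{2-k}R+\kappa D]\le e^{-D}$. Also $\Pr[W_D>R]\le2^{1-D}$. Outside these events, the total load is at most $9R+\kappa D^2$. Their probabilities sum to at most $De^{-D}+2^{1-D}\le2^{2-D}$. ◀

## 6 Concluding remarks

Under the stated complexity assumption, Theorems 1 and 2 determine the exponent of the logarithm for all three criteria. They leave room for factors of order $\log^{o(1)}n$. The running time inherits a large exponent from Lemma 8, so a practical algorithm with the same guarantee remains to be found.

We have not optimized the exponents in Corollary 10. It would be interesting to determine the true gap of (P), and to test whether inequalities (3) strengthen the existing integer programming models for CaRS.
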